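# The Kiefer–Wolfowitz Problem with Nonanticipating Noise: A Sharp Size Threshold and a Gaussian Reduction for Bounded Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown function is observed with additive noise that may be biased, dependent, and without moments, but that cannot anticipate the random choices of the algorithm. An explicit number $J_n$ is formed from the magnitudes of the first $n$ noise values. Whenever $J_n\to\infty$, a single algorithm converges almost surely to the global maximizer of every continuous function whose maximizer is well separated. For classes of noise sequences defined by size alone, this condition is also necessary for any algorithm to converge. For functions bounded by one, $n$ observations are converted into at least order $J_n$ differences with independent, exactly Gaussian errors. Thus Gaussian minimax risks for such functions carry over, with the sample size replaced by a constant multiple of $J_n$. For strongly concave functions of smoothness $\beta>2$, the resulting rate is optimal for every prescribed size of the noise.**

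***Index Terms*—Arbitrary noise, Bernoulli factory, global optimization, Kiefer–Wolfowitz algorithm, randomized differences.**

## I. Introduction

The Kiefer–Wolfowitz (KW) problem [12] is to locate the maximizer $x^0$ of a function $L:\mathbb R^\ell\to\mathbb R$ from observations

$$y_k=L(z_k)+\xi_k \tag{1}$$

at sequentially chosen points $z_k$. In the method of randomized differences [17], [19], a random vector $\Delta_k$ is drawn at each iteration. The estimate $x_k$ is then moved in proportion to the observed value of $L(x_k+c_k\Delta_k)-L(x_k)$, or of the symmetric difference.

Randomization allows this method to converge when the noise is neither centered nor independent; see Granichin [10]. Chen, Duncan, and Pasik-Duncan [3] proved convergence of a truncated version under any one of the following conditions on the noise in the differences.

A1) It is independent of the perturbations and bounded.

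A2) It is independent of the perturbations and has bounded second moments.

A3) After division by $c_k$ and by a component of $\Delta_k$, it is the sum of a null sequence and a sequence that is summable against the step sizes.

They showed that A3) is also necessary. That necessity concerns one recursion with given gains. It leaves open which noises can be overcome by some algorithm, and how quickly. They also noted the absence of a complete theory of almost sure convergence to a global extremum.

Several later results are relevant. For highly smooth, strongly concave functions, Akhavan *et al.* [1] obtained rates under a condition of type A2), and Zhang *et al.* [21] showed that these rates are minimax for Gaussian noise. Kornilov *et al.* [13] treated symmetric heavy-tailed noise. In linear regression, d'Orsi, Novikov, and Steurer [5] found the effective sample size $\alpha^2n$ when a fraction $\alpha$ of the errors is bounded and the others are arbitrary but independent of the design. Related noise in observed gradients is studied in [4]. Almost sure global convergence under various noise assumptions is proved in [7], [20], and [22].

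In this paper one quantity is shown to govern both convergence and its rate. Let $\xi^*_{n,1}\le\cdots\le\xi^*_{n,n}$ be the numbers $1+|\xi_1|,\dots,1+|\xi_n|$ in increasing order. Define

$$W_n(\xi)=\max_{j\le n}\frac{j}{\xi^*_{n,j}},\qquad J_n(\xi)=\sum_{k=1}^\infty\left(\frac{W_{k\wedge n}(\xi)}{k}\right)^2, \tag{2}$$

and $J_0=0$. Since $W_n$ is nondecreasing, $J_n\ge W_n^2/n$, and $J_n$ increases to $J_\infty=\sum_k(W_k/k)^2$. The noise condition is

$$J_\infty(\xi)=\infty. \tag{3}$$

It holds, for example, if for all large $n$ some $\sqrt{n/\log n}$ of the first $n$ errors lie in a fixed bounded interval. Their positions need not be known, and the other errors may have any size.

The noise is assumed throughout not to anticipate the randomization. Theorem 1 shows that (3) suffices for global convergence when $L$ is continuous with a well-separated maximizer. It also shows that (3) is necessary, for all algorithms, in noise classes defined by size alone. Theorem 2 converts the observations of a function bounded by one into exactly Gaussian ones at the speed $J_n$. Theorem 3 transfers minimax risks for arbitrary classes of such functions. Theorem 4 gives matching rates, for every size of the noise, in the smooth strongly concave case.

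Several known ideas enter the proofs. Bounded score functions come from robust estimation [11], and the weight recursion below is related to the multiplicative updates of [2]. The necessity argument is in the spirit of Shepp [18] and uses the van Trees inequality [9]. The simulation uses the Bernoulli factory of Nacu and Peres [16], together with the usual power series and Poisson devices (see [6]) and a branching representation of the kind used in [15]. Bernoulli factories serve black-box reductions in another setting in [6], and approximate reductions between specified noise laws appear in [14].

## II. The Algorithm and Its Convergence

The algorithms constructed here make each observation by naming a pair of points $(u,v)$ and drawing a fair sign $\varepsilon_k$. They set $z_k=u$ if $\varepsilon_k=1$ and $z_k=v$ otherwise. Thus

$$y_k=\eta_k+\varepsilon_k\theta,\qquad \theta=\frac{L(u)-L(v)}2,\qquad \eta_k=\xi_k+\frac{L(u)+L(v)}2. \tag{4}$$

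The scale of the noise is learned by a recursion. Let $b\ge9$ be an absolute constant. Any such value serves in this section, and a value is fixed in Section III. For $i=0,1,\dots$, let $B_i=b2^i$ and $\lambda_{1,i}=1/(2B_i)$, and define

$$\lambda_k=\sum_{i}\lambda_{k,i},\qquad g_{k,i}=\frac{B_i}{B_i^2+y_k^2},\qquad \lambda_{k+1,i}=\lambda_{k,i}(1+g_{k,i}-\lambda_k). \tag{5}$$

This recursion runs through all observations and is never restarted. Let

$$\Psi_k(y)=\sum_i\lambda_{k,i}\arctan\frac{y}{B_i},\qquad \alpha_k=\Psi_k'(y_k)=\sum_i\lambda_{k,i}g_{k,i},$$

$$D_k(t)=\varepsilon_k\Psi_k(y_k-\varepsilon_kt). \tag{6}$$

The function $D_k$ is decreasing and is known after the $k$th observation.

A *comparison* of $u$ and $v$ with accuracy $\delta\in(0,1)$ observes this pair at times $k=m,m+1,\dots$ and forms

$$S_n(t)=\sum_{k=m}^nD_k(t),\qquad V_n=\sum_{k=m}^n\lambda_k^2,\qquad h_n=7\delta^{-1/2}(1+V_n)^{2/3}.$$

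It stops when some $t\in\delta\mathbb Z$ first satisfies

$$S_n(t-\delta)>h_n,\qquad S_n(t+\delta)<-h_n, \tag{7}$$

and it returns the smallest such $t$.

The *search algorithm* uses a fixed dense sequence $(q_i)$ in $\mathbb R^\ell$. At stage $j\ge2$ it compares each of $q_1,\dots,q_j$ with $q_1$, with accuracy $j^{-3}$. It selects a point with the largest returned value. The estimate $x_n$ is the last point selected by time $n$, and is $q_1$ initially.

Two conditions are used. The *history* is the increasing family of $\sigma$-algebras generated by the algorithm and the noise.

H1) Every random number drawn by the algorithm is independent of the preceding history. The value $\xi_k$ is measurable with respect to the history preceding the draw of $\varepsilon_k$.

H2) The function $L$ is continuous, and $\sup_{\|x-x^0\|\ge r}L(x)<L(x^0)$ for every $r>0$.

*Remark 1:* Every deterministic sequence satisfies H1). The noise may also depend on $L$, on all earlier observations, and on the pair $(u,v)$. If an observation at a fixed point is made before each $\varepsilon_k$ is drawn and is subtracted from $y_k$, the model (1) is recovered with $L$ shifted by a constant. The sufficiency results therefore also apply to the noise in one-sided differences, as in [3].

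A sequence $\xi$ is *$K$-dominated by $\zeta$ up to time $n\le\infty$* if $\xi^*_{m,j}\le K\zeta^*_{m,j}$ for all finite $j\le m\le n$. In that case

$$J_n(\xi)\ge K^{-2}J_n(\zeta). \tag{8}$$

It is *dominated* by $\zeta$ if this holds with $n=\infty$ for some $K$. In particular, if $\sup_k|y_k-\xi_k|\le M$, then $y$ is $(1+M)$-dominated by $\xi$. A class of sequences is *defined by size* if it contains every sequence dominated by one of its members.

In the lower bounds, an algorithm is any measurable rule that chooses $z_k$ and $x_n$ from the available observations and an independent random seed.

*Theorem 1:*

1) Under H1) and H2), the search algorithm satisfies $x_n\to x^0$ a.s. on the event $\{J_\infty(\xi)=\infty\}$.

2) Let $J_\infty(\zeta)<\infty$. For every algorithm there are a deterministic sequence $\xi$ dominated by $\zeta$ and a function $L(x)=\exp(-\|x-x^0\|^2)$ for which $P(x_n\to x^0)<1$.

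Consequently, a class defined by size admits an algorithm that converges a.s. for all its members and all $L$ satisfying H2) if and only if every member satisfies (3).

The proof uses three lemmas. The letter $C$ denotes absolute constants. The first lemma is deterministic.

*Lemma 1:* For every real sequence $(y_k)$, the recursion (5) satisfies $0<\lambda_k\le b^{-1}$ and $0<\alpha_k\le b^{-2}$. Moreover,

$$\sum_{k=m}^n\lambda_k^2\le1+\sum_{k=m}^n\alpha_k\qquad(m\le n), \tag{9}$$

$$J_n(y)\le C\Big(1+\sum_{k=1}^n\alpha_k\Big). \tag{10}$$

*Proof:* Summing (5) over $i$ gives

$$\lambda_{k+1}=\lambda_k+\alpha_k-\lambda_k^2,\qquad \alpha_k\le\lambda_k/b. \tag{11}$$

The map $\lambda\mapsto\lambda(1+b^{-1}-\lambda)$ is increasing on $[0,b^{-1}]$ and fixes $b^{-1}=\lambda_1$. By induction, all the weights are positive and $\lambda_k\le b^{-1}$. Summing (11) over $k$ gives (9).

Let $\Lambda_n=\sum_{k\le n}\lambda_k$. For $g,\lambda\in[0,1/2]$,

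$$\log(1+g-\lambda)\ge\log(1+g)+\log(1-\lambda)\ge g/2-2\lambda.$$

Since $\lambda_{n+1,i}\le1$, taking logarithms in (5) yields

$$\sum_{k\le n}g_{k,i}\le4\Lambda_n+2\log(2B_i)\quad\text{for every }i.$$

Suppose that $W_n(y)>1$. Write $W_n(y)=j/t$ with $t=y^*_{n,j}\in[1,n)$, and choose $i$ with $2^i\le t<2^{i+1}$. At least $j$ indices $k\le n$ satisfy $|y_k|\le B_i$, and for them $g_{k,i}\ge1/(2B_i)\ge1/(2bt)$. Hence

$$W_n(y)\le8b\Lambda_n+4b\log(2bn).$$

This also holds when $W_n(y)\le1$. Hardy's inequality, applied to $(\lambda_1,\dots,\lambda_n,0,\dots)$, gives

$$\sum_{k\ge1}(\Lambda_{k\wedge n}/k)^2\le4\sum_{k\le n}\lambda_k^2.$$

Since $\sum_k k^{-2}\log^2(2bk)<\infty$, (10) follows from (9). □

The function $\Psi_k$ depends only on $y_1,\dots,y_{k-1}$. By H1) and (4),

$$D_k(\theta)=\varepsilon_k\Psi_k(\eta_k)\ \text{ is a martingale difference},\qquad |D_k(\theta)|\le2\lambda_k. \tag{12}$$

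*Lemma 2:* Under H1), a comparison stops a.s. on $\{J_\infty(\xi)=\infty\}$. Given the history at its start, the probability that it returns a value $t$ with $|t-\theta|\ge\delta$ is at most $\delta$.

*Proof:* By (12), the martingale $M_n=\sum_{k=m}^nD_k(\theta)(1+V_k)^{-2/3}$ satisfies

$$EM_n^2\le4\int_0^\infty(1+s)^{-4/3}ds=12.$$

Thus $M^*=\sup_n|M_n|$ is finite a.s., and $P(2M^*>7\delta^{-1/2})\le\delta$ by the maximal inequality. Summation by parts gives

$$|S_n(\theta)|\le2M^*(1+V_n)^{2/3}. \tag{13}$$

Outside an event of probability $\delta$, therefore, $|S_n(\theta)|\le h_n$ for all $n$. Since $S_n$ is decreasing, (7) then implies $|t-\theta|<\delta$.

Suppose that $M^*<\infty$ and $J_\infty(\xi)=\infty$, and that the comparison never stops. Only finitely many distinct points are then observed, so $y-\xi$ is bounded. By (8) and (10), $A_n:=\sum_{k=m}^n\alpha_k\to\infty$.

The inequality $B^2+(y\pm t)^2\le2(1+t^2)(B^2+y^2)$, valid for $B\ge1$, gives

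$$-S_n'(t)\ge\frac{A_n}{2(1+t^2)}.$$

By (9) and (13), both $S_n(\theta)$ and $h_n$ are $O(A_n^{2/3})$. Hence (7) eventually holds at any $t\in\delta\mathbb Z$ with $|t-\theta|\le\delta/2$. This is a contradiction. □

For the lower bounds, let $U_1,U_2,\dots,U_1',U_2',\dots$ be independent with density $\varphi(u)=\cos^2(\pi u/2)1_{\{|u|\le1\}}$. This density is continuously differentiable, and $(\varphi'/\varphi)(U_1)$ has mean zero and variance $\pi^2$.

*Lemma 3:* There is an a.s. finite random variable $Z$, depending only on $(U_k)$, with the following property. For every sequence $\zeta$ and every $n\le\infty$ with $J_n(\zeta)<\infty$, there are numbers $\sigma_k>0$ such that the noise $\xi_k=\sigma_kU_k$ satisfies 1) and 2).

1) It is $Z$-dominated by $\zeta$ up to time $n$.

2) Let $t=r(U'_1,\dots,U'_d)$ with $r>0$. Let $L_t(x)$ be continuously differentiable in $(t,x)$, with $\|\nabla_tL_t(x)\|\le h$. Every estimate $\hat t$ computed by an algorithm from a fixed finite number of observations of $L_t$ satisfies

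$$E\|\hat t-t\|^2\ge\frac{d^2}{\pi^2\big[h^2(4+2J_n(\zeta))+d/r^2\big]}. \tag{14}$$

*Proof:* Let $\rho_m=W_{m\wedge n}(\zeta)/m$, and define

$$1/\sigma_k=\max\Big\{k^{-2/3},\ \sup_{m\ge k}\rho_m\Big\}.$$

Since $m\rho_m$ is nondecreasing,

$$\sum_{i\ge m}\rho_i^2/i\ge m^2\rho_m^2\sum_{i\ge m}i^{-3}\ge\rho_m^2/2.$$

It follows that

$$\sum_k\sigma_k^{-2}\le\sum_kk^{-4/3}+2\sum_k\sum_{i\ge k}\rho_i^2/i\le4+2J_n(\zeta). \tag{15}$$

Let $U_{m,j}$ be the $j$th smallest of $|U_1|,\dots,|U_m|$. Since $P(|U_1|\le s)\ge s$ on $[0,1]$, the Chernoff bound gives $P(U_{m,j}>4j/m)\le e^{-j}$. By the Borel–Cantelli lemma,

$$Z_0=\sup\{mU_{m,j}/j:\ m\ge1,\ m^{1/3}\le j\le m\}<\infty\quad\text{a.s.}$$

Monotonicity in $j$ gives $U_{m,j}\le Z_0(j/m+2m^{-2/3})$ for all $j\le m$. The sequence $(\sigma_k)$ is nondecreasing, and $\sigma_m\le\min\{m^{2/3},m/W_m(\zeta)\}$ for $m\le n$. Therefore

$$\xi^*_{m,j}\le1+\sigma_mU_{m,j}\le1+Z_0\Big(\frac{j}{W_m(\zeta)}+2\Big)\le(1+3Z_0)\zeta^*_{m,j}.$$

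This proves 1) with $Z=1+3Z_0$.

For 2), condition on the seed. It can be assumed that $\hat t\in[-r,r]^d$. The joint density of $t$ and the observations is

$$F=\prod_{i}\frac1r\varphi\Big(\frac{t_i}r\Big)\prod_k\frac1{\sigma_k}\varphi\Big(\frac{y_k-L_t(z_k)}{\sigma_k}\Big),$$

where $z_k$ is a function of $y_1,\dots,y_{k-1}$. Write $\partial_i=\partial/\partial t_i$. Since $\partial_iF=0$ wherever $F=0$, integration by parts gives $E[(\hat t_i-t_i)\partial_i\log F]=1$. The terms of

$$\partial_i\log F=\frac1r\frac{\varphi'}{\varphi}(U_i')-\sum_k\frac{\partial_iL_t(z_k)}{\sigma_k}\frac{\varphi'}{\varphi}(U_k)$$

are orthogonal, so

$$E\|\nabla_t\log F\|^2\le\pi^2\Big(d/r^2+h^2\sum_k\sigma_k^{-2}\Big).$$

Summation over $i$, the Cauchy–Schwarz inequality, and (15) give (14). □

*Proof of Theorem 1—Sufficiency:* By Lemma 2, every stage ends a.s. on $\{J_\infty(\xi)=\infty\}$. Since $\sum_jj\cdot j^{-3}<\infty$, only finitely many comparisons are inaccurate. For all large $j$, the point selected at stage $j$ therefore has a value of at least $\max_{i\le j}L(q_i)-4j^{-3}$. This tends to $L(x^0)$ by continuity, and H2) gives $x_n\to x^0$.

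*Necessity:* Apply Lemma 3 with $n=\infty$, $d=r=h=1$, and $L_t(x)=\exp(-\|x-te_1\|^2)$, where $e_1$ is the first unit vector. Suppose that an algorithm converges a.s. for every $t\in[-1,1]$ and every deterministic sequence dominated by $\zeta$. By Fubini's theorem, it converges a.s. for the random pair $(t,\xi)$ of the lemma. The first coordinate of $x_n$, clipped to $[-1,1]$, then converges to $t$ in mean square. This contradicts (14). □

*Remark 2:* Comparisons can also drive the truncated recursion of [3]. At iteration $k$, compare $x_k+c_k\Delta_k$ with $x_k$ with accuracy $(c_k\wedge1)/(k+1)^2$, and use twice the returned value as the observed difference. Under H1), if (3) holds a.s., the errors are $o(c_k)$ a.s. by Lemma 2. Thus A3) holds, and [3, Theorem 1] gives convergence under its hypotheses on $L$, the gains, and the perturbations.

## III. Reduction to Gaussian Noise

The next theorem replaces approximate comparisons by differences with exactly Gaussian errors.

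*Theorem 2:* There are an absolute constant $c>0$ and a procedure, not depending on $L$, $\ell$, or the noise, with the following property. Assume H1), and assume that (3) holds a.s. Let pairs $(u_m,v_m)$ be requested successively, each chosen from the history, in a set on which $|L|\le1$. Then a.s. every request is answered after finitely many observations, and the answers are

$$Y_m=L(u_m)-L(v_m)+G_m, \tag{16}$$

where $G_m$ is $N(0,1)$ and independent of the history at the time of the request. If $\tau_m$ is the number of observations used for the first $m$ answers, then

$$E\exp\big(cJ_{\tau_m}(\xi)\big)\le e^m. \tag{17}$$

By (12), the unknown $\theta$ solves an unbiased estimating equation. The proof writes this equation as a fixed-point equation for a random power series. A branching recursion then turns it into a random sign whose mean is exactly $\theta/4$. Throughout, $|\theta|\le1$ and $\mu=\theta/2$.

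An *amplifier* is a routine that reads independent signs of mean $\mu/2$ and returns a sign of mean $\mu$. One is obtained from Theorem A in the Appendix as follows. The input is a coin with probability $p=1/2+\mu/4\in[3/8,5/8]$. Mixing its complement with a $1/4$-coin gives probability $(5/4-p)/2\le7/16$. Doubling and complementing gives $p-1/4\le3/8$. A second doubling gives $2p-1/2=(1+\mu)/2$.

A sum of i.i.d. variables with exponential tails has an exponential tail if the number of terms has one, and the constants depend only on those of the two tails [16, Prop. 12 and its proof]. Hence the number $\nu$ of inputs read by the amplifier has an exponential tail, uniformly in $\mu$. Fix an absolute constant $\gamma>0$ such that

$$Ee^{6\gamma\nu}\le e\qquad\text{for all }|\mu|\le1/2. \tag{18}$$

A *round* observes the pair $(u,v)$ at times $k=m,m+1,\dots$ and forms

$$S(t)=\frac1b\sum_{k=m}^nD_k(t)=p_0-p_1t+\sum_{r\ge2}p_rt^r.$$

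Here $p_1=b^{-1}\sum_{k=m}^n\alpha_k$. The round ends as soon as $p_1\ge1$ or $|p_0|\ge3/2$. It returns the power series

$$f(w)=\frac{2w+S(2w)}4=\sum_{r\ge0}f_rw^r.$$

*Lemma 4:* If $b$ is a sufficiently large absolute constant, then under the hypotheses of Theorem 2 every round ends a.s., with $\sum_{k=m}^n\alpha_k\le2b$. Given the history at its start,

$$\sum_{r\ge0}|f_r|\le1,\qquad Ef(\mu)=\frac\mu2,\qquad E\sum_{r\ge1}|f_r|e^r\le\gamma. \tag{19}$$

*Proof:* The round ends by (8) and (10). By Lemma 1, one observation changes $p_1$ by at most $b^{-3}$ and $p_0$ by at most $2b^{-2}$. At the end, therefore,

$$p_1\le1+b^{-3}\le2,\qquad |p_0|\le3/2+2b^{-2}.$$

Let $\psi=\arctan$, and write $(s-\mathrm i)^{-1}=\rho e^{\mathrm i\omega}$ for real $s$. Then $\sin\omega=\rho\le1$ and $\psi'(s)=\operatorname{Im}(s-\mathrm i)^{-1}=\rho^2$. Hence, for $r\ge1$,

$$\frac{|\psi^{(r)}(s)|}{r!}=\frac{\rho^r|\sin r\omega|}{r}\le\rho^{r+1}\le\psi'(s).$$

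Thus $D_k$ equals its Taylor series on $|t|<b$, and its $r$th coefficient has modulus at most $\alpha_kb^{1-r}$. For $r\ge2$ it follows that

$$|p_r|\le2b^{1-r},\qquad |f_r|\le(2/b)^{r-1}. \tag{20}$$

Also $f_0=p_0/4$ and $f_1=(1-p_1)/2$. Therefore $\sum_r|f_r|\le7/8+O(1/b)$, which gives the first assertion of (19).

By (12) and (9), the stopped martingale $S(\theta)$ has second moment at most $4b^{-2}(1+2b)\le12/b$. Hence $ES(\theta)=0$, and $Ef(\mu)=\theta/4=\mu/2$.

If the round ends with $p_1<1$, then $|p_0|\ge3/2$. In that case (20) gives

$$|S(\theta)|\ge\frac32-1-\frac2{b-1}\ge\frac14.$$

This event has probability at most $192/b$ by Chebyshev's inequality. Thus $E|f_1|\le96/b+b^{-3}$. Together with (20), this shows that the last expectation in (19) is $O(1/b)$. □

Fix such a $b$. A *call* is the following recursive routine.

1) Perform a round and obtain $f$.

2) Draw an integer $r\ge0$ with probability $|f_r|$. With the remaining probability, return a fair sign and stop.

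3) Run the amplifier $r$ times in succession, producing each of its inputs by a new call. If the outputs are $X_1,\dots,X_r$, return $\operatorname{sgn}(f_r)X_1\cdots X_r$.

*Lemma 5:* Under the hypotheses of Theorem 2, a call halts a.s. Given the history at its start, its output $X$ and its total number $N$ of rounds satisfy

$$EX=\mu/2,\qquad Ee^{\gamma N}\le e^{2\gamma}. \tag{21}$$

*Proof:* First consider any routine that halts a.s. after reading $\nu$ independent signs of mean $\mu/2$. Suppose that its inputs are supplied by subroutines satisfying (21) conditionally on the history at their start. The record of its inputs and its own random draws then has the same law as with independent inputs. It is claimed that the total number $\Sigma$ of rounds satisfies

$$Ee^{s\Sigma}\le Ee^{6s\nu},\qquad 0<s\le\gamma. \tag{22}$$

Indeed, $Ee^{sN}\le e^{2s}$ by Jensen's inequality, and $P(X=x)\ge3/8$ for $x=\pm1$. Hence

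$$E\big[e^{sN}1_{\{X=x\}}\big]\le P(X=x)+e^{2s}-1\le e^{6s}P(X=x).$$

Let $\Sigma_i$ be the number of rounds used for the first $i$ inputs. Let $H\ge0$ be any function of the record up to the decision that follows the $i$th input. Induction on $i$ gives

$$E\big[e^{s\Sigma_i}H1_{\{\nu\ge i\}}\big]\le e^{6si}E\big[H1_{\{\nu\ge i\}}\big].$$

Taking $H=1_{\{\nu=i\}}$ and summing over $i$ proves (22).

For the analysis only, introduce a *dummy round*, which makes no observation and returns the constant series $f\equiv\mu/2$. It satisfies (19). The lemma is first proved, by induction on $j$, for every supply of rounds that satisfy (19) conditionally and are all dummies after the $j$th.

For $j=0$, the call uses one round and (21) is clear. For $j\ge1$, every subsidiary call starts after at least one round has been used, so the induction hypothesis applies to it. Each amplifier therefore halts and returns a sign of conditional mean $\mu$. Thus

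$$EX=E\sum_rf_r\mu^r=\mu/2.$$

By (18) and (22), each run of the amplifier contributes a factor of at most $e$ to the exponential moment. Hence

$$Ee^{\gamma N}\le e^\gamma\Big(1+E\sum_{r\ge1}|f_r|e^r\Big)\le e^\gamma(1+\gamma)\le e^{2\gamma}.$$

This completes the induction.

Now replace the rounds after the $j$th in an actual call by dummies, and denote the result by $(X^{(j)},N^{(j)})$. The events $\{N\le j\}$ and $\{N^{(j)}\le j\}$ coincide, and the two runs agree on them. Therefore $P(N>j)\le e^{2\gamma-\gamma j}$. Letting $j\to\infty$ gives termination and (21). □

*Proof of Theorem 2:* Calls supply signs of mean $\kappa=\theta/4$, where $8\kappa=L(u)-L(v)$. To answer a request, repeat the following trial until it is accepted.

Draw $Y$ from the density proportional to $\exp(-y^2/2+8|y|)$. Read a number of signs that is Poisson with mean $16|Y|$. Accept $Y$ if all of them equal $\operatorname{sgn}Y$.

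Given $Y=y$, the probability of acceptance is $\exp(-8|y|+8\kappa y)$. The accepted value thus has density proportional to $\exp(-y^2/2+8\kappa y)$, so it is $N(8\kappa,1)$. This holds conditionally on the history at the request and proves (16).

A trial is accepted with probability at least $e^{-32}/2$. The number of signs in a trial has a law that does not depend on $\kappa$, and it has all exponential moments. The total number $\nu'$ of signs therefore has a uniform exponential tail. Choose an absolute constant $s\in(0,\gamma]$ with $Ee^{6s\nu'}\le e$.

Let $\Sigma^{(m)}$ be the number of rounds used for the first $m$ answers. By (22) and successive conditioning, $E\exp(s\Sigma^{(m)})\le e^m$. By (8), (10), and Lemma 4,

$$J_{\tau_m}(\xi)\le4J_{\tau_m}(y)\le C\Sigma^{(m)},$$

where all terms vanish if $\Sigma^{(m)}=0$. This gives (17) with $c=s/C$. □

*Remark 3:* Some known bound on the requested differences is necessary for (16). Let the domain be $\{u,v\}$, with $L(v)=0$ and $L(u)=M$, and let the $\xi_k$ be independent and uniform on $\{0,-M\}$. When $M=0$, there is an $n$ such that an answer in $[-n,n]$ is given within $n$ observations with probability at least $1/2$. For every $M\ne0$ and every seed, the first $n$ observations are all zero with probability $2^{-n}$. The answer then lies in $[-n,n]$ with probability at least $2^{-n-1}$. For large $M$ it cannot be $N(M,1)$.

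## IV. Rates of Convergence

Markov's inequality and (17) give

$$P\big(\tau_m>n,\ J_n(\xi)\ge J\big)\le e^{m-cJ}. \tag{23}$$

For statements about time $n$, condition (3) is not needed. The values $\xi_k$ with $k>n$ can be replaced by zeros, and this is done in the proofs below.

*Remark 4:* Under the hypotheses of Theorem 2, the iterates of any KW algorithm driven by the answers $Y_m$ have exactly the law that they have under Gaussian noise. Asymptotic normality in the index $m$ is therefore inherited. By (17) and the Borel–Cantelli lemma, $J_{\tau_m}\le2m/c$ for all large $m$ a.s. An almost sure rate $O(m^{-\delta})$ thus becomes $O(J_n^{-\delta})$ after $n$ actual observations.

Let $\mathcal L$ be any class of functions on a common domain, with $|L|\le1$ and $L(x^*)=0$ at a fixed point $x^*$. Fix any decision problem with loss in $[0,1]$. Let $R_G(m)$ be its minimax risk for $m$ observations with independent $N(0,1)$ noise. Let $R(n,J)$ be its minimax risk for $n$ observations, with the supremum taken over $L\in\mathcal L$ and all deterministic sequences with $J_n(\xi)\ge J$.

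*Theorem 3:* For all integers $J\ge1$ and $n\ge16J$,

$$R_G(16J)-e^{-J}\le R(n,J)\le R_G(\lfloor cJ/2\rfloor)+e^{-cJ/2}. \tag{24}$$

*Proof:* For the upper bound, run a Gaussian algorithm with $m=\lfloor cJ/2\rfloor$ observations. Answer its query $u$ by applying Theorem 2 to $(u,x^*)$. By (23), it fails to finish by time $n$ with probability at most $e^{-cJ/2}$.

For the lower bound, let $m=16J$. Take independent errors that are $N(0,1)$ for $k\le m$ and $N(0,s^2)$ for $k>m$. Since $P(|\xi_1|\le1)>0.68$, Hoeffding's inequality shows that at least $m/2$ of the first $m$ errors lie in $[-1,1]$, with probability at least $1-e^{-J}$. On this event $W_m\ge m/4$, so $J_n\ge W_m^2/m\ge J$.

Given any algorithm for $R(n,J)$, replace its last $n-m$ observations by independent $N(0,s^2)$ variables. The result is a Gaussian algorithm with $m$ observations. The replacement changes the law of the run by at most $n/s$ in total variation, uniformly in $L$. Letting $s\to\infty$ proves the bound. □

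The lower bound in (24) is over all sequences with $J_n\ge J$. For smooth strongly concave functions, a lower bound holds for each prescribed size of the noise.

Let $\beta>2$ and $\bar\beta=\lceil\beta\rceil-1$. Let $\mathcal L_\beta$ consist of the functions $L\in C^{\bar\beta}(\mathbb R^\ell)$ with $L(0)=0$, $\|x^0\|\le1$, and

$$I\preceq-\nabla^2L\preceq3I,\qquad \|\nabla^{\bar\beta}L(x)-\nabla^{\bar\beta}L(x')\|\le\|x-x'\|^{\beta-\bar\beta},$$

where the multilinear operator norm is used. Define

$$\Phi(J)=\min\{1,(\ell^2/J)^{(\beta-1)/\beta}\}.$$

*Theorem 4:* There are an absolute constant $K$ and positive constants $c_\beta,C_\beta$, depending only on $\beta$, for which the following hold.

1) One algorithm, depending only on $\beta$ and $\ell$, satisfies

$$E\big[\|x_n-x^0\|^2\,1_{\{J_n(\xi)\ge J\}}\big]\le C_\beta\Phi(J)$$

for all $n$, all $J>0$, all $L\in\mathcal L_\beta$, and all noises satisfying H1).

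2) For every sequence $\zeta$, every $n$, and every algorithm, there are $L\in\mathcal L_\beta$ and a deterministic $\xi$, $K$-dominated by $\zeta$ up to time $n$, such that

$$E\|x_n-x^0\|^2\ge c_\beta\Phi(J_n(\zeta)).$$

Hence the minimax mean square error over $\mathcal L_\beta$ and the sequences $K$-dominated by $\zeta$ up to time $n$ has the exact order $\Phi(J_n(\zeta))$.

*Proof:* 1) On the ball of radius two, $\|\nabla L\|\le9$, so $|L|\le18$. Apply Theorem 2 to the observations $y_k/18$. This scaling does not decrease $J_n(\xi)$. Eighteen times the average of $324$ answers for the pair $(u,0)$ is $L(u)+N(0,1)$.

Using these values, run the algorithm of Theorem B with the successive budgets $2^i$, $i=0,1,\dots$. Project its outputs onto the unit ball and denote them by $\hat x_i$. By strong concavity,

$$E\|\hat x_i-x^0\|^2\le C_\beta(\ell^22^{-i})^{(\beta-1)/\beta}.$$

Let $x_n$ be the last output completed by time $n$, or zero if there is none. The runs up to $i$ need at most $m_i=648\cdot2^i$ answers.

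Take the largest $i$ with $m_i\le cJ/2$. If there is none, then $J$ is bounded by an absolute constant, and the assertion follows from $\|x_n-x^0\|^2\le4$. Otherwise, (23) bounds the expectation in 1) by

$$\sum_{j\ge i}E\|\hat x_j-x^0\|^2+4e^{-cJ/2}\le C_\beta'(\ell^2/J)^{(\beta-1)/\beta}.$$

The expectation is also at most $4$, which proves 1).

2) The radially localized family of [21] is used. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/4]$, and equal to zero on $[1,\infty)$. For $h\le1$ and $a\le1/4$, define

$$L_t(x)=-\|x\|^2+\langle t,x\rangle\chi(\|x\|^2/h^2),\qquad t\in[-r,r]^\ell,\quad r=ah^{\beta-1}/\sqrt\ell.$$

The second term equals $ah^\beta F_v(x/h)$, where $F_v(w)=\langle v,w\rangle\chi(\|w\|^2)$ and $\|v\|\le1$. By the chain rule, each derivative of $F_v$ is bounded in operator norm independently of $\ell$. Hence $L_t\in\mathcal L_\beta$ if $a=a(\beta)$ is small enough. Its maximizer is $t/2$, and $\|\nabla_tL_t\|\le h$.

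Choose $h^{2\beta}=\min\{1,\ell^2/(4+2J_n(\zeta))\}$. Let $\hat t$ be the projection of $2x_n$ onto $[-r,r]^\ell$. Lemma 3 gives

$$E\|\hat t-t\|^2\ge\frac{h^{2\beta-2}}{\pi^2(1+a^{-2})}\ge\frac{a^2h^{2\beta-2}}{2\pi^2}.$$

On the other hand, $\|\hat t-t\|^2\le4a^2h^{2\beta-2}$ always. Fix $K$ with $P(Z>K)\le1/(16\pi^2)$. Then

$$4E\big[\|x_n-t/2\|^21_{\{Z\le K\}}\big]\ge E\big[\|\hat t-t\|^21_{\{Z\le K\}}\big]\ge\frac{a^2h^{2\beta-2}}{4\pi^2}.$$

The pair $(t,(U_k))$ is independent of the seed. Some realization of it with $Z\le K$ therefore gives a mean square error of at least $a^2h^{2\beta-2}/(16\pi^2)$. Since $h^{2\beta-2}\ge\Phi(J_n(\zeta))/6$, this proves 2). The final assertion follows from (8). □

## V. Examples

*Tight noise:* If a fraction $\alpha$ of the first $n$ errors lies in $[-B,B]$, then $J_n\ge\alpha^2n/(1+B)^2$. This agrees with the effective sample size in [5]. If $\sup_kP(|\xi_k|>B)\to0$ as $B\to\infty$, then Markov's inequality and Fatou's lemma give $\limsup_nW_n/n>0$ a.s. Thus (3) holds a.s. This includes A1) and A2), and every stationary noise.

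*Rare bounded errors:* Suppose that at least $I(n)$ of the first $n$ errors lie in a fixed bounded interval, where $I(n)$ is the counting function of a set $I\subset\mathbb N$. Then (3) holds if

$$\sum_n\big(I(n)/n\big)^2=\infty. \tag{25}$$

Conversely, let $\zeta_k=0$ for $k\in I$ and $\zeta_k=k$ otherwise. Then $I(n)\le W_n(\zeta)\le I(n)+1$, and every sequence dominated by $\zeta$ has the stated property. By Theorem 1, (25) is necessary and sufficient for one algorithm to converge under all such sequences. In particular, $I(n)\asymp\sqrt n/(\log n)^p$ is enough exactly when $p\le1/2$.

*Growing noise:* For $\zeta_k=k^p$ with $0\le p<1/2$, one has $J_n(\zeta)\asymp n^{1-2p}$. For $\zeta_k=\sqrt k\,(\log(k+1))^p$ with $p\ge0$, condition (3) holds exactly when $p\le1/2$.

## VI. Conclusion

For nonanticipating additive noise that is restricted only by its size, divergence of $J_n$ is the exact condition for almost sure global optimization under H2). For functions bounded by one, the same quantity measures the number of Gaussian observations that can be extracted. No logarithmic factor is lost, and the procedures need no information about the noise.

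These results describe what is attainable in principle. The constants in the reduction are very large, and the global search is exhaustive. The quantity $J_n$ measures the noise at unit resolution, so it records no gain from errors much smaller than one. A noise that violates (3) may still be overcome if it has known structure, such as a trend that differencing removes. The best constant in (17), and a practical procedure approaching it, remain to be found.

## Appendix

*Theorem A* ([16, Theorem 1]; existence without the tail bound is due to [8]): There is a routine that reads independent coins with unknown success probability $p\in[0,7/16]$ and returns a coin with success probability exactly $2p$. The number $\nu$ of coins read satisfies $P(\nu>n)\le C\rho^n$, where $C$ and $\rho<1$ do not depend on $p$.

*Theorem B* ([1]; in this form [21, Theorem 3.2]): Let $\beta>2$ and $m\ge1$. There is an algorithm that makes at most $m$ observations in the ball of radius two, with independent $N(0,1)$ noise, and whose output $\hat x$ satisfies

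$$E[L(x^0)-L(\hat x)]\le C_\beta(\ell^2/m)^{(\beta-1)/\beta}$$

for every $L\in\mathcal L_\beta$.
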